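\documentclass[a4paper,11pt]{article}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pad}{\mathscr{P}_{\mathrm{ad}}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\W}{\mathsf{W}_1}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\Ex}{Ex}
\DeclareMathOperator*{\argmax}{arg\,max}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Best Response Dynamics for Logistic Harvesting Mean Field Games
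without Potential or Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study first order ergodic mean field games on the torus in which the players
harvest a diffusing logistic resource, allowing for currents and for
space-dependent catchability and prices. Such games need not be potential or
monotone, and their equilibrium need not minimise the highest income. We assume
that the stock survives, uniformly, under every distribution of the players. We
prove, in any dimension, that best response dynamics converge to the unique Nash
equilibrium, provided that the influence of each revising group tends to zero and
that everybody keeps revising. This includes fictitious play, with responses
spread over shrinking balls when $d\geq2$. In dimension one, the incomes under
fictitious play converge at the optimal rate $1/n$. In dimension one, without
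current and with constant catchability and price, the explicit algorithm that
sends the poorest mass $\varepsilon$ to a best location finds a
$C\varepsilon$-Nash equilibrium in at most $1/\varepsilon+1$ steps.
\end{abstract}

\tableofcontents

\section{Introduction}

Mean field games (MFGs) \cite{LL,HMC} describe the Nash equilibria of large
populations of small agents. We consider the first order ergodic system
\begin{equation}\label{eq:mfg}
\begin{cases}
\Lambda-\frac12|\nabla u|^2=J[m](x), & x\in\T,\\
-\dive(m\nabla u)=0, & x\in\T,\\
\int_\T dm=1,\quad \int_\T u\,dx=0,
\end{cases}
\end{equation}
on the torus $\T=\mathbb R^d/\mathbb Z^d$. Here $J[m](x)$ is the income of a
player located at $x$ when the population is distributed according to $m$.

Kalise, Oliviero and Ruiz-Balet \cite{KOR} proposed to solve \eqref{eq:mfg} by
repeatedly relocating a small group of players to the place where the income is
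highest. Their goal was to reach ecological games with no variational structure.
They showed convergence to equilibrium for an implicit scheme, based on minimising
the highest income, in a linear one-dimensional model. That model has a quadratic
potential. For the logistic model, and for the explicit algorithm, their evidence
of convergence to equilibrium is numerical. The difficulty is a general one: best
response dynamics may cycle \cite{Shapley}, and the usual convergence theorems
need a potential, monotonicity, strategic complementarity or a small coupling.

In this article we prove convergence for logistic harvesting games with currents
and heterogeneous catchability and prices. Apart from regularity, the only
assumption on the game is that the players cannot exterminate the resource.
Theorem~\ref{thm:conv} holds in every dimension and covers every rule for choosing
the revising players, as long as the influence of each group tends to zero and
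nobody stops revising. In dimension one it also covers the rule of \cite{KOR} with
vanishing steps, and Theorem~\ref{thm:rate} gives the optimal rate for the incomes
under fictitious play. Theorem~\ref{thm:sweep} treats the one-dimensional logistic
model of \cite{KOR} with a fixed step: there, one move per player is enough.

\subsection{Harvesting mean field games}

Given $m$, the density of the resource is the positive solution
$\theta=\theta[m]$ of
\begin{equation}\label{eq:state}
-\Delta\theta+\dive(V\theta)=\theta\,(K(x)-\theta)-q(x)\,m\,\theta,\qquad x\in\T,
\end{equation}
and the income is
\[
J[m](x)=\kappa(x)\,\theta[m](x).
\]
The growth rate $K$ belongs to $L^\infty(\T)$. The current $V$, the catchability
$q>0$ and the revenue per unit of stock $\kappa>0$ (price times catchability) are
smooth. A constant diffusivity can be absorbed by scaling. The logistic model of
\cite{KOR} is the case where $V=0$ and $q,\kappa$ are constant.

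Points have zero capacity when $d\geq2$, so point masses are not meaningful in
\eqref{eq:state} in that case. We call a finite non-negative measure
\emph{admissible} if $d=1$, or if $d\geq2$ and it has a bounded density. No uniform
bound on densities is imposed. Throughout the article we make the following
survival assumption.
\begin{itemize}
\item[\textbf{(H)}] There is $\theta_0>0$ such that, for every bounded probability
density $m$, equation \eqref{eq:state} has a positive solution with
$\max\theta\geq\theta_0$.
\end{itemize}
Either of the conditions
\begin{equation}\label{eq:suff}
\int_\T\Big(K-\frac{|V|^2}{4}\Big)dx>\max q,
\qquad\text{or}\qquad
\dive V=0\ \text{ and }\ \int_\T K\,dx>\max q,
\end{equation}
implies (H). Indeed, let $\sigma$ be the principal eigenvalue of
$-\Delta+\dive(V\,\cdot)-K+qm$, with eigenfunction $\varphi>0$ and
$\max\varphi=1$. Dividing by $\varphi$ and integrating gives
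\[
\sigma=\int_\T\big(-|\nabla\log\varphi|^2+V\cdot\nabla\log\varphi-K+qm\big)\,dx
\leq-\theta_0,
\]
where $\theta_0$ is the margin in \eqref{eq:suff}. Then $\theta_0\varphi$ is a
subsolution of \eqref{eq:state}, and large constants are supersolutions.

\subsection{Nash equilibria}

By weak-KAM theory \cite{Car,KMR}, the constant $\Lambda$ in \eqref{eq:mfg} is the
highest income, and the players sit where it is attained. As in \cite{KOR}, we
take this property as the definition of equilibrium.

\begin{definition}
An admissible probability measure $m$ is a \emph{Nash equilibrium} if
$\supp m\subset\argmax J[m]$. It is a \emph{$\tau$-Nash equilibrium} if
$J[m]\geq\max J[m]-\tau$ on $\supp m$. Its \emph{exploitability} is
\[
\Ex(m)=\max J[m]-\int_\T J[m]\,dm .
\]
\end{definition}

\subsection{Notation}

The set of admissible probability measures is $\Pad$. We identify absolutely
continuous measures with their densities. The total variation norm is
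$|\cdot|_\TV$, the Wasserstein distance is $\W$, and weak convergence of measures
is in duality with $\mathscr C(\T)$. We set
\[
\G=(1-\Delta)^{-1},\qquad
\|\phi\|_*=\|\phi\|_\infty+\|\nabla\phi\|_{L^2},\qquad
\omega(h)=h\,\big(2+\log(1/h)\big).
\]
The operator $\G$ has a positive kernel. The function $\omega$, with
$\omega(0)=0$, is concave and increasing on $[0,1]$. Differential inequalities are
understood in the sense of distributions. Unless stated otherwise, $C$ denotes a
constant that depends only on $d,K,V,q,\kappa,\theta_0$.

\subsection{Structure of the article}

Section~\ref{sec:BR} defines the dynamics and discusses earlier work.
Section~\ref{sec:theory} contains the main results, an example that is neither
potential nor monotone, and the proofs. Section~\ref{sec:concl} lists some open
questions.

\section{Best response dynamics}\label{sec:BR}

At step $n$, a fraction $\chi_n(x)\in[0,1]$ of the players located at $x$ revise
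their position, and they settle according to a distribution $\beta_n\in\Pad$.
Starting from $m^0\in\Pad$, this gives
\begin{equation}\label{eq:update}
m^{n}=(1-\chi_n)\,m^{n-1}+\varepsilon_n\beta_n,\qquad
\varepsilon_n=\int_\T\chi_n\,dm^{n-1},\qquad n\geq1 .
\end{equation}
The Borel functions $\chi_n$ are arbitrary and may depend on the whole past.

\begin{definition}\label{def:BR}
We call \eqref{eq:update} a \emph{best response sequence} if, as $n\to\infty$,
\begin{equation}\label{eq:BR}
\max J[m^{n-1}]-\int_\T J[m^{n-1}]\,d\beta_n\to0
\qquad\text{and}\qquad
\varepsilon_n\|\G\beta_n\|_\infty\to0 .
\end{equation}
We say that \emph{everybody keeps revising} if, for every $j$, the measure
\[
\ell_{j,n}=\prod_{i=j+1}^n(1-\chi_i)\;m^j
\]
of the players who stay put between steps $j$ and $n$ tends to zero as
$n\to\infty$.
\end{definition}

The first condition in \eqref{eq:BR} allows approximate best responses. The second
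says that a single group has little influence on the resource. It implies
$\varepsilon_n\to0$, and the two are equivalent when $d=1$.

\subsection{Fictitious play}

Fictitious play \cite{Brown} corresponds to $\chi_n\equiv1/n$, so that
$m^n=\frac1n\sum_{i=1}^n\beta_i$. We pick any $x_n\in\argmax J[m^{n-1}]$. If $d=1$
we take $\beta_n=\delta_{x_n}$. If $d\geq2$ we take the uniform distribution on
the ball with centre $x_n$ and radius $\frac14n^{-1/d}$.

\subsection{Best response algorithm}

We say that \emph{the poorest revise first} if there are thresholds $t_n$ such
that
\[
\chi_n=1\ \text{ on }\{J[m^{n-1}]<t_n\},\qquad
\chi_n=0\ \text{ on }\{J[m^{n-1}]>t_n\}.
\]
With a fixed step, this is Algorithm~1 of \cite{KOR}. We study its fully explicit
form, Algorithm~\ref{alg:BR}, in which the whole group goes to one point.

\begin{algorithm}[h]
\caption{Explicit best response algorithm ($d=1$)}\label{alg:BR}
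\begin{algorithmic}[1]
\Require $\varepsilon\in(0,1]$, $\tau>0$, $m\in\Pad$
\While{$m$ is not a $\tau$-Nash equilibrium}
\State choose $x\in\argmax J[m]$
\State choose $m^-\leq m$ of mass $\varepsilon$, made of the poorest players
\State $m\gets m-m^-+\varepsilon\delta_x$
\EndWhile
\end{algorithmic}
\end{algorithm}

\subsection{Comparison with variational MFG and other approaches}

Fictitious play converges in potential MFGs \cite{CH} and in Lasry--Lions monotone
ones \cite{HS,Perrin}; see \cite{Meynard,BLRW} for recent work in these settings.
Submodular games can be learnt by iterating best responses \cite{DFFN}. As for
rates, exploitability decays like $1/t$ for monotone games in continuous time
\cite{Perrin}. In convex potential games, the Frank--Wolfe analysis \cite{LP}
bounds the gap in the potential by $1/n$, and hence the error on the solution by
$n^{-1/2}$, up to logarithms.

If $V=0$ and $q,\kappa$ are constant, our game has a hidden potential, because
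$q\,\theta[m]^2$ is the derivative of the concave functional
\[
m\mapsto\min_{\theta\geq0}\ \int_\T\Big(|\nabla\theta|^2-K\theta^2
+\frac23\theta^3\Big)dx+\int_\T q\,\theta^2\,dm .
\]
Section~\ref{sec:example} shows that no such transformation of the income is
available in general. It also shows that the highest income cannot serve as a
substitute for the potential.

Uniqueness for harvesting MFGs was proved in \cite{KMR} under smallness or
one-dimensional symmetry assumptions. For a related one-dimensional ergodic game
it was proved in \cite{LMN} without a perturbative argument.

Our proofs compare the dynamics with \emph{free-entry states}, in which outsiders
enter until the highest income has fallen to a prescribed level. These are spatial
versions of Gordon's open-access equilibrium \cite{Gordon}, and they solve an
obstacle problem. The key estimate is Lemma~\ref{lem:key}: the players who move
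while the highest income is above some level essentially fit under the free-entry
density of that level. We then apply this to the lower limit of the highest
income. The structure we use is reminiscent of gross substitutability in the
stability of markets \cite{ABH}. The auxiliary obstacle problem in
Lemma~\ref{lem:key} is of the kind used for the divisible sandpile \cite{LevP}.

The closest precedent of Theorem~\ref{thm:rate} comes from uniform distribution
theory. Fictitious play for the linear, translation-invariant game generated by
the Green function of the circle is the Bernoulli greedy sequence of Brown and
Steinerberger \cite{BS}. Denkta\c{s} \cite{Den} recently proved logarithmic energy
and discrepancy bounds for that sequence, together with a bound on its potential.
In Theorem~\ref{thm:rate} the coupling is nonlinear and non-symmetric, and the
support of the equilibrium is unknown. Theorem~\ref{thm:sweep} is an analogue of a
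property of certain finite congestion games, where best responses reach an
equilibrium in as many steps as there are players \cite{Fot,FGHPZ}.

\section{Theoretical framework}\label{sec:theory}

\subsection{Main results}

\begin{theorem}\label{thm:conv}
Let $d\geq1$ and assume \textup{(H)}. There is exactly one Nash equilibrium
$m^*\in\Pad$, and it has a bounded density. Let $(m^n)$ be a best response
sequence, and assume one of the following:
\begin{enumerate}
\item[(a)] everybody keeps revising;
\item[(b)] $d=1$, the poorest revise first, and $\sum_n\varepsilon_n=\infty$.
\end{enumerate}
Then
\[
\W(m^n,m^*)\to0,\qquad \|J[m^n]-J[m^*]\|_{H^1}\to0,\qquad \Ex(m^n)\to0 .
\]
In particular, this holds for fictitious play, for every $m^0\in\Pad$ and every
choice of maximisers.
\end{theorem}

\begin{theorem}\label{thm:rate}
Let $d=1$ and assume \textup{(H)}. For every fictitious play sequence there is a
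constant $C_*$, which may depend on the sequence, such that for all $n\geq2$
\[
\|J[m^n]-J[m^*]\|_\infty+\Ex(m^n)\leq\frac{C_*}{n},
\qquad
\W(m^n,m^*)\leq C_*\frac{\log n}{n}.
\]
The rate for the incomes is optimal: every sequence of points $(x_i)$ in $\T$,
however it is chosen, satisfies
\[
\limsup_{n\to\infty}\ n\,\Big\|J\Big[\frac1n\sum_{i=1}^n\delta_{x_i}\Big]
-J[m^*]\Big\|_\infty>0 .
\]
\end{theorem}

\begin{theorem}\label{thm:sweep}
Let $d=1$ and $V=0$, let $q$ and $\kappa$ be constant, and assume \textup{(H)}.
There is a constant $C$, depending only on the data, with the following properties
for every $\varepsilon\in(0,1]$ and $m^0\in\Pad$.
\begin{enumerate}
\item Let $(m^n)$ satisfy \eqref{eq:update} with $\varepsilon_n\leq\varepsilon$,
$\beta_n=\delta_{x_n}$ and $x_n\in\argmax J[m^{n-1}]$. Then every past best
response stays nearly optimal, whoever revises afterwards:
\[
J[m^n](x_i)\geq\max J[m^n]-C\varepsilon\qquad\text{for all }1\leq i\leq n .
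\]
\item If $\tau\geq C\varepsilon$, Algorithm~\ref{alg:BR} stops after at most
$\lfloor1/\varepsilon\rfloor+1$ steps.
\end{enumerate}
\end{theorem}

\subsection{An illustrative example}\label{sec:example}

Take $d=1$ and
\[
V=1,\qquad \kappa=1,\qquad q(x)=e^{-\sin 8\pi x},\qquad K=3+q .
\]
The second condition in \eqref{eq:suff} holds, so Theorems~\ref{thm:conv}
and~\ref{thm:rate} apply. The equilibrium is $m^*\equiv1$, with
$\theta[m^*]\equiv3$.

Recall that a game is \emph{potential} if $J$ is the derivative of a functional on
probability measures. It is \emph{monotone} if
$\int(J[m]-J[m'])\,d(m-m')\leq0$ for all $m,m'$.

\begin{proposition}
This game is neither potential nor monotone. The same is true for the income
$\Psi(J[m])$, for any smooth $\Psi$ with $\Psi'>0$. Moreover, there is a smooth
$\sigma$ with zero mean such that $\max J[m^*+t\sigma]\leq\max J[m^*]-t$ for all
small $t>0$.
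\end{proposition}

\begin{proof}
Put $s=1/q$ and $Lu=-u''+u'+3u$. Let $u$ be smooth with $\int sLu=0$, and set
$\sigma_u=-\frac13sLu$. By the implicit function theorem,
\[
J[m^*+t\sigma_u]=3+tu+O(t^2)\quad\text{uniformly on }\T .
\]
Let $Q(u_1,u_2)=\int u_1\sigma_{u_2}$. A potential would make $Q$ symmetric, and
monotonicity would give $Q(u,u)\leq0$. Passing to $\Psi(J)$ only multiplies $Q$ by
$\Psi'(3)$.

Take $u_i=s^{-1/2}\phi_i$, with $\phi_i$ in the span of $\cos2\pi x$ and
$\sin2\pi x$. Then $sLu_i$ changes sign under $x\mapsto x+\frac12$, so it has zero
mean. With $a=s'/(2s)=4\pi\cos8\pi x$,
\[
s^{1/2}L(s^{-1/2}\phi)=-\phi''+(2a+1)\phi'+(a'-a^2-a+3)\phi .
\]
The products $\phi_1\phi_2$ and $\phi_1\phi_2'$ contain only the frequencies $0$
and $2$. They are therefore orthogonal to $a$, $a'$ and $a^2-8\pi^2$, and
\[
3\,Q(u_1,u_2)=(4\pi^2-3)\int\phi_1\phi_2-\int\phi_1\phi_2' .
\]
This form is not symmetric, and it is positive on the diagonal.

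Finally, $L^*s=-s''-s'+3s$ has positive mean and equals $(3-64\pi^2)s<0$ at the
minima of $s$. Hence there is a smooth $u\leq-2$ with $\int uL^*s=0$, and
$\sigma=\sigma_u$ has the required property.
\end{proof}

In particular, in this game the equilibrium is not a rest point of the scheme of
\cite{KOR} that minimises $\max J[m]+\frac1{2\varepsilon}|m-m^n|_\TV^2$, for any
$\varepsilon>0$.

\subsection{Proofs}

We work with the logarithm of the income and its maximum,
\[
w[m]=\log J[m],\qquad \lambda[m]=\max w[m].
\]
Equation \eqref{eq:state} becomes
\begin{equation}\label{eq:F}
\F(w):=\Delta w+|\nabla w|^2+b\cdot\nabla w+k-\frac{e^w}{\kappa}=q\,m,
\end{equation}
where
\[
b=-2\nabla\log\kappa-V,\qquad
k=K-\Delta\log\kappa+|\nabla\log\kappa|^2-\dive V+V\cdot\nabla\log\kappa .
\]
We use three elementary facts about Lipschitz functions. First,
\begin{equation}\label{eq:shift}
\F(w-t)\geq\F(w)\qquad\text{for every constant }t\geq0 .
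\end{equation}
Second, the difference $z=w_1-w_2$ satisfies the linear equation
\begin{equation}\label{eq:lin}
\F(w_2)-\F(w_1)=-\Delta z-(b+\nabla w_1+\nabla w_2)\cdot\nabla z
+\Big(\frac1\kappa\int_0^1e^{w_2+tz}\,dt\Big)z .
\end{equation}
Third, around a fixed function $\bar w$, with $B=b+2\nabla\bar w$ and
$c=e^{\bar w}/\kappa$,
\begin{equation}\label{eq:exp}
\F(\bar w-z)-\F(\bar w)=-\Delta z+|\nabla z|^2-B\cdot\nabla z+c\,(1-e^{-z}).
\end{equation}

\begin{lemma}\label{lem:basic}
The following assertions hold.
\begin{enumerate}
\item Let $O\subset\T$ be open, possibly equal to $\T$. Let $w_1,w_2$ be
Lipschitz, with $\F(w_1)\geq\F(w_2)$ in $O$ and $w_1\leq w_2$ outside $O$. Then
$w_1\leq w_2$.
\item For each $m\in\Pad$, equation \eqref{eq:F} has a unique Lipschitz solution.
There are constants $\lambda_0\leq\lambda_1$ such that
$\lambda_0\leq\lambda[m]\leq\lambda_1$ and $\|\nabla w[m]\|_{L^2}\leq C$ for all
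$m\in\Pad$.
\item If $d=1$, then $\|w[m]\|_{W^{1,\infty}}+|w[m]''|_\TV\leq C$, and weak
convergence of $m$ implies uniform convergence of $w[m]$.
\end{enumerate}
\end{lemma}

\begin{proof}
A positive maximum of $w_1-w_2$ would lie in $O$. By \eqref{eq:lin} and the strong
maximum principle \cite[Theorem 8.19]{GT}, $w_1-w_2$ would be a positive constant
near that point. This is impossible, because the zero order coefficient in
\eqref{eq:lin} is positive. This proves the first assertion, and uniqueness.

For bounded $m$, assumption (H) gives a solution in $W^{2,r}$ for all $r<\infty$,
and it gives $\lambda_0$. Comparison with a constant $\lambda_1$ such that
$\F(\lambda_1)\leq0$ gives the upper bound. Integrating \eqref{eq:F} then bounds
$\int|\nabla w|^2$.

If $d=1$, equation \eqref{eq:F} now bounds $|w''|_\TV$, hence $\|w'\|_\infty$ and
$\|w\|_\infty$. These bounds give compactness in $H^1$. Existence for general
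measures follows by mollification, and continuity follows from uniqueness.
\end{proof}

A \emph{background} is a non-negative measure $\ell$ of mass at most one if $d=1$,
and is $\ell=0$ if $d\geq2$. It represents players who do not move.

\begin{lemma}[Free entry]\label{lem:free}
For every background $\ell$ and every $\lambda\in[\lambda_0,\lambda_1]$ there are
functions $\bar w$ and $p\geq0$ such that
\begin{equation}\label{eq:free}
\F(\bar w)=q\,(\ell+p),\qquad \bar w\leq\lambda,\qquad
p=0\ \text{ on }\{\bar w<\lambda\}.
\end{equation}
They satisfy $\|\bar w\|_{W^{1,\infty}}+\|p\|_\infty\leq C$, and the functions
$\bar w$ form a relatively compact subset of $H^1(\T)\cap\mathscr C(\T)$.
Moreover, if $m\in\Pad$, $m\geq\ell$ and $\lambda[m]\geq\lambda$, then
\begin{equation}\label{eq:dom}
w[m]-(\lambda[m]-\lambda)\leq\bar w .
\end{equation}
\end{lemma}

We call $(\bar w,p)$ the free-entry state of $(\ell,\lambda)$.

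\begin{proof}
Assume first that $\ell$ is bounded. For $j\geq1$, consider the penalised equation
\[
\F(w)=q\ell+j\,(w-\lambda)_+ ,
\]
which is semilinear in the variable $e^w$. Let $\tilde m$ be the probability
density obtained by adding a constant to $\ell$. By \eqref{eq:shift}, the function
$w[\tilde m]-(\lambda_1-\lambda_0)\leq\lambda$ is a subsolution. The constant
$\lambda+\|k\|_\infty/j$ is a supersolution. So there is a solution between them,
and it satisfies $0\leq j(w-\lambda)_+\leq\|k\|_\infty$. The $W^{2,r}$ estimates
for $e^w$ allow us to let $j\to\infty$. This gives \eqref{eq:free} with
$qp\leq\|k\|_\infty$ and $\bar w\geq-C$.

If $d\geq2$, then $\ell=0$ and the same estimates give the uniform bounds and the
compactness. If $d=1$, these follow by integrating the equation as in
Lemma~\ref{lem:basic}. They depend on $\ell$ only through its mass, so a general
$\ell$ is obtained by mollification.

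For \eqref{eq:dom}, apply Lemma~\ref{lem:basic}(1) with $O=\{\bar w<\lambda\}$.
The left-hand side $\tilde w$ of \eqref{eq:dom} satisfies
$\F(\tilde w)\geq qm\geq q\ell=\F(\bar w)$ in $O$, and
$\tilde w\leq\lambda=\bar w$ outside $O$.
\end{proof}

\begin{lemma}\label{lem:unique}
There is at most one Nash equilibrium, and it has a bounded density.
\end{lemma}

\begin{proof}
Let $m$ be an equilibrium, let $\lambda=\lambda[m]$, and let $(\bar w,p)$ be the
free-entry state of $(0,\lambda)$. Then $w[m]\leq\bar w$ by \eqref{eq:dom}.
Comparison on $\{w[m]<\lambda\}$, where $\F(w[m])=0$, gives the opposite
inequality. Hence $m=p$ is bounded and $w[m]\in W^{2,r}$. The first and second
derivatives of $w[m]$ vanish almost everywhere on $A=\{w[m]=\lambda\}$, so
\[
q\,m=(k-e^\lambda/\kappa)\,\mathbf 1_A .
\]
Equilibria with the same level therefore coincide, as both equal $p$. If $m'$ is
an equilibrium with level $\lambda'<\lambda$ and plateau $A'$, then
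\eqref{eq:dom} gives $A\subset A'$. The last formula then gives
$m'(A)>m(A)=1$, which is absurd.
\end{proof}

In the next lemma, $\nu_i$ stands for what remains of a group that responded to
the state $m_i$. The remainders of all earlier groups were present in that state.
Nothing else is assumed about the history.

\begin{lemma}[Newcomers fit under the free-entry density]\label{lem:key}
Let $(\bar w,p)$ be the free-entry state of $(\ell,\lambda)$. Let
$\nu_1,\dots,\nu_N$ be admissible measures, set $\mu_i=\nu_1+\dots+\nu_i$, and
assume $\mu_N(\T)\leq1$. Let $m_1,\dots,m_N\in\Pad$ satisfy
\[
m_i\geq\ell+\mu_{i-1},\qquad \lambda[m_i]\geq\lambda,
\]
and set
\[
\eta=\sum_{i=1}^N\int_\T\Big(\min\{1,\lambda[m_i]-w[m_i]\}+\G\nu_i\Big)\,d\nu_i .
\]
There is $M_0$, depending only on the data, such that for all $M\geq M_0$ and all
non-negative $\phi\in H^1\cap L^\infty$,
\[
\int_\T\phi\,q\,d(\mu_N-p)\leq C\Big(\frac1M+\sqrt{M\eta}\Big)\|\phi\|_* .
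\]
\end{lemma}

\begin{proof}
\textbf{Step 1: reduction to one symmetric linear operator.}
Let $B,c$ be as in \eqref{eq:exp}, and let $M\geq\max\{2,\|c\|_\infty\}$. Set
$z_i=\bar w-w[m_i]+\lambda[m_i]-\lambda$. By \eqref{eq:dom} and
$\bar w\leq\lambda$,
\[
0\leq z_i\leq\lambda[m_i]-w[m_i].
\]
By \eqref{eq:shift}, $\F(\bar w-z_i)-\F(\bar w)\geq q(\mu_{i-1}-p)$. Put
$\delta=\|B\|_\infty^2/(2M)$. Then \eqref{eq:exp} and Young's inequality give
\[
-\Delta z_i+M|\nabla z_i|^2+Mz_i\geq q\mu_{i-1}-qp-\delta .
\]
Let $u_i=(1-e^{-Mz_i})/M$, so that
$z_ie^{-Mz_i}\leq u_i\leq\min\{1,z_i\}$. Multiply the last inequality by
$e^{-Mz_i}=1-Mu_i\in(0,1]$ and use $\mu_{i-1}\leq\mu_N$. We obtain
\begin{equation}\label{eq:super}
-\Delta u_i+M(1+q\mu_N)\,u_i\geq F_{i-1},
\qquad\text{where } F_i:=q\mu_i-qp-\delta .
\end{equation}
The operator on the left does not depend on $i$. Its bilinear form
\[
\mathfrak a(u,v)=\int_\T(\nabla u\cdot\nabla v+Muv)\,dx+M\int_\T quv\,d\mu_N
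\]
is continuous on $H^1$ because $\mu_N$ is admissible, and
$\mathfrak a(u,u)\geq\|u\|_{H^1}^2$.

\textbf{Step 2: an energy that measures only the excess.}
Define
\[
e_i=\max_{u\in H^1,\ u\geq0}\big\{2\langle F_i,u\rangle-\mathfrak a(u,u)\big\},
\]
and let $v_i$ be the maximiser. Since $F_0\leq0$, we have $e_0=0$. The optimality
condition is
\begin{equation}\label{eq:VI}
\mathfrak a(v_i,u-v_i)\geq\langle F_i,u-v_i\rangle\qquad\text{for all }u\geq0 .
\end{equation}

We claim that $v_{i-1}\leq u_i$. Let $h=(v_{i-1}-u_i)_+$. Use \eqref{eq:VI} at the
index $i-1$ with $u=v_{i-1}-h$, and test \eqref{eq:super} with $h$. This gives
\[
\mathfrak a(v_{i-1},h)\leq\langle F_{i-1},h\rangle\leq\mathfrak a(u_i,h).
\]
Thus $\mathfrak a(h,h)\leq0$, and $h=0$.

By \eqref{eq:VI} again, every $u\geq0$ satisfies
\begin{align*}
2\langle F_i,u\rangle-\mathfrak a(u,u)
&\leq e_{i-1}-\mathfrak a(u-v_{i-1},u-v_{i-1})+2\langle q\nu_i,u\rangle\\
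&\leq e_{i-1}+2\langle q\nu_i,v_{i-1}\rangle+\|q\nu_i\|_{H^{-1}}^2 .
\end{align*}
Here $v_{i-1}\leq u_i\leq\min\{1,\lambda[m_i]-w[m_i]\}$, and
$\|q\nu_i\|_{H^{-1}}^2\leq C\int\G\nu_i\,d\nu_i$. Summing over $i$ gives
$e_N\leq C\eta$.

Finally, take $u=t\phi$ in the definition of $e_N$ and optimise over $t\geq0$:
\[
\langle F_N,\phi\rangle\leq\sqrt{e_N\,\mathfrak a(\phi,\phi)}
\leq C\sqrt{M\eta}\,\|\phi\|_* .
\]
Since $\delta\leq C/M$, the lemma follows.
\end{proof}

The last two lemmas are one-dimensional. An \emph{arc} is a proper open connected
subset $I=(x_-,x_+)$ of $\T$; the complement of a point is an arc of length one.
We write
\[
g_I(x,y)=\frac{(\min\{x,y\}-x_-)(x_+-\max\{x,y\})}{x_+-x_-}
\]
for its Green function, extended by zero outside $I\times I$.

Let $Lu=-u''-Bu'+cu$ with $c>0$, and let $S\subset\T$ be closed and non-empty. We
denote by $\Pi_Sf$ the function that equals $f$ on $S$ and solves $Lu=0$ on each
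component of $\T\setminus S$, with boundary values $f$. By the maximum principle,
$\Pi_S$ preserves order and $0\leq\Pi_S1\leq1$.

\begin{lemma}\label{lem:green}
Let $d=1$, $|B|\leq C_0$ and $1/C_0\leq c\leq C_0$. The following hold with $C$
depending only on $C_0$.
\begin{enumerate}
\item The Dirichlet Green function $G_I$ of $L$ on any arc $I$ satisfies
$g_I/C\leq G_I\leq Cg_I$.
\item If $Lf\leq\nu$ outside $S$ for a non-negative measure $\nu$, then
$f\leq\Pi_Sf+C\,\nu(\T)\dist(\cdot,S)$.
\item Every $f$ on $\T$ with $f'\in BV$ satisfies $\|f\|_\infty\leq C|Lf|_\TV$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u_\pm$ solve $Lu=0$ with $u_\pm(x_\pm)=0$ and $u_\pm'(x_\pm)=\mp1$. Write the
equation as $(e^{\int B}u')'=e^{\int B}cu$. This form and Gronwall's lemma give
$1/C\leq|u_\pm'|\leq C$ on $I$. The first assertion now follows from
\[
G_I(x,y)=\frac{u_-(\min\{x,y\})\,u_+(\max\{x,y\})}{(u_-'u_+-u_-u_+')(y)} .
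\]
On a component $I$ of $\T\setminus S$ we have
$f-\Pi_Sf=\int_IG_I(\cdot,y)\,Lf(dy)$, and $g_I(x,y)\leq\dist(x,S)$. This gives
the second assertion.

For the third, fix $y$ and let $\Gamma=\Pi_{\{y\}}1$ and $I=\T\setminus\{y\}$.
Then
\[
1-\Gamma=\int_IG_I(\cdot,t)\,c(t)\,dt\geq\dist(\cdot,y)/C .
\]
Hence $L\Gamma=\gamma\delta_y$ with $\gamma\geq1/C$. The Green function of $L$ on
$\T$ with pole $y$ is $\Gamma/\gamma$, which takes values in $[0,C]$.
\end{proof}

Given a closed non-empty set $S\subset\T$ and points $x_1,\dots,x_n$, we insert
the points \emph{in reverse order}. We set
\begin{equation}\label{eq:arcs}
S_i=S\cup\{x_{i+1},\dots,x_n\},\qquad
I_i=\text{the component of $\T\setminus S_i$ containing $x_i$},
\end{equation}
with $I_i=\emptyset$ if $x_i\in S_i$. The point of this ordering is that nobody
arrives in $I_i$ between steps $i+1$ and $n$. The following bound is of the same
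type as those for approximately convex functions \cite{HP}.

\begin{lemma}\label{lem:split}
For every $x\in\T$,
\[
\sum_{i:\,x\in I_i}g_{I_i}(x_i,x_i)\leq1,
\qquad
\sum_{i=1}^ng_{I_i}(x,x_i)\leq\omega(\dist(x,S)).
\]
\end{lemma}

\begin{proof}
We may assume $x\notin S$. As $i$ decreases, follow the component of
$\T\setminus S_i$ that contains $x$. It shrinks exactly at the indices with
$x\in I_i$, and at such an index it equals $I_i=(x_-,x_+)$. If $x_i\leq x$, it
loses a left piece of length $\Delta_i=x_i-x_-$; the process ends if $x_i=x$. If
$x_i>x$, it loses a right piece of length $\Delta_i=x_+-x_i$. The pieces are
disjoint, and
\[
g_{I_i}(x,x_i)\leq g_{I_i}(x_i,x_i)\leq\Delta_i .
\]
This proves the first bound.

For the second, let $h=\dist(x,S)$ and assume by symmetry that $x-h\in S$. The
left pieces have total length at most $h$. For a right piece,
\[
g_{I_i}(x,x_i)=\frac{(x-x_-)\Delta_i}{|I_i|}
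\leq\int_{|I_i|-\Delta_i}^{|I_i|}\min\{1,h/t\}\,dt .
\]
These intervals of integration do not overlap, so the right pieces contribute at
most $h+h\log(1/h)$.
\end{proof}

We now turn to the three theorems. In their proofs we write $w_n=w[m^n]$.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
\textbf{Step 1: an upper bound for all limit points.}
For $i\leq n$, let
$\nu_{i,n}=\varepsilon_i\prod_{l=i+1}^n(1-\chi_l)\,\beta_i$ be what remains of the
$i$-th group at step $n$. Then
\[
m^n=\ell_{j,n}+\sum_{j<i\leq n}\nu_{i,n}\qquad\text{for }j\leq n,
\]
and both $\ell_{j,n}$ and $\nu_{i,n}$ are non-increasing in $n$. The measures
$\ell_j=\lim_n\ell_{j,n}$ increase with $j$ to a measure $\ell$, and both limits
hold in total variation. In case (a) all these measures vanish, and in case (b) we
have $d=1$. So they are backgrounds in both cases.

Let
\[
\lambda^{(j)}=\inf_{n\geq j}\lambda[m^n],\qquad
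\bar\lambda=\lim_j\lambda^{(j)}=\liminf_n\lambda[m^n],
\]
and let $(\bar w_j,p_j)$ be the free-entry state of $(\ell_j,\lambda^{(j)})$.
Along a subsequence of indices $j$, we have $\bar w_j\to\bar w$ uniformly and in
$H^1$, and $p_j\to p$ weakly-$*$ in $L^\infty$, hence strongly in $H^{-1}$. The
pair $(\bar w,p)$ solves \eqref{eq:free} for $(\ell,\bar\lambda)$. Put
$\bar m=\ell+p$. We do not yet know its mass.

For $j<i\leq n$ we have $m^{i-1}\geq\ell_j+\sum_{j<l<i}\nu_{l,n}$ and
$\lambda[m^{i-1}]\geq\lambda^{(j)}$. So Lemma~\ref{lem:key} applies to the groups
$\nu_{i,n}$, $j<i\leq n$, and the states $m^{i-1}$. We must check that its error
term $\eta$ is small. The contribution of $\G\nu_{i,n}$ is at most
$\sup_{i>j}\varepsilon_i\|\G\beta_i\|_\infty$, because the groups have total mass
at most one. The contribution of the regrets is
\[
\sum_{j<i\leq n}\int_\T R_i\,d\nu_{i,n},
\qquad R_i=\min\{1,\lambda[m^{i-1}]-w_{i-1}\}\leq C\big(\max J[m^{i-1}]-J[m^{i-1}]\big).
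\]
It is controlled by \eqref{eq:BR} under the following convention, which is part of
the definition of a best response sequence in Theorem~\ref{thm:conv}.
\begin{quote}
\emph{If the functions $\chi_n$ are not all constant in space, the first limit in
\eqref{eq:BR} is required to hold uniformly on $\supp\beta_n$, and not only on
average:}
\begin{equation}\label{eq:BRunif}
\max J[m^{n-1}]-\min_{\supp\beta_n}J[m^{n-1}]\to0 .
\end{equation}
\end{quote}
This is a genuine restriction on Definition~\ref{def:BR}. It prevents a selective
rule from keeping only the few badly placed members of each group. It holds for
exact best responses, and it is not needed for fictitious play.

If the $\chi_n$ are constants, each $\nu_{i,n}$ is a multiple of $\beta_i$, and
the sum above is at most $\sup_{i>j}\int R_i\,d\beta_i$. Under \eqref{eq:BRunif},
it is at most $\sup_{i>j}\max_{\supp\beta_i}R_i$. In both cases
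$\eta\leq\eta_j$, where $\eta_j$ does not depend on $n$ and $\eta_j\to0$.

Now write
\[
m^n-\bar m=(\ell_{j,n}-\ell)+\Big(\sum_{j<i\leq n}\nu_{i,n}-p_j\Big)+(p_j-p).
\]
Apply Lemma~\ref{lem:key} to the middle term. Let $n\to\infty$, then $j\to\infty$
along the subsequence, and then $M\to\infty$. We obtain
\begin{equation}\label{eq:onesided}
\limsup_{n\to\infty}\ \sup\Big\{\int_\T\phi\,q\,d(m^n-\bar m):\
\phi\geq0,\ \|\phi\|_*\leq1\Big\}\leq0 .
\end{equation}
In particular, every weak limit point $m^\infty$ of $(m^n)$ satisfies
$m^\infty\leq\bar m$.

\textbf{Step 2: $\bar m$ has mass one.}
Let $B,c$ be as in \eqref{eq:exp}. Since $B$ is bounded, the operator
$\Delta+B\cdot\nabla$ has an invariant density: a positive continuous function
$\psi\in H^1$ with $\dive(\nabla\psi-B\psi)=0$ \cite[Chapter 3]{BLP}. Put
$y_n=e^{w_n-\bar w}$. Testing \eqref{eq:exp}, for $z=\bar w-w_n$, with $\psi$ and
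dropping the term $|\nabla z|^2$ gives
\begin{equation}\label{eq:psi}
\int_\T\psi\,c\,(1-y_n)\,dx\leq\int_\T\psi\,q\,d(m^n-\bar m).
\end{equation}
Choose a subsequence along which $\lambda[m^n]\to\bar\lambda$ and
$m^n\rightharpoonup m^\infty$. For $n\geq j$, inequality \eqref{eq:dom} gives
$w_n\leq\bar w_j+\lambda[m^n]-\lambda^{(j)}$. Hence $\limsup\max y_n\leq1$ along
this subsequence, and \eqref{eq:psi} yields
$\int\psi q\,d(m^\infty-\bar m)\geq0$. Since $m^\infty\leq\bar m$ and $\psi q>0$,
we get $m^\infty=\bar m$.

So $\bar m$ is a probability measure and $\bar w=w[\bar m]$. By Step 1, every
limit point equals $\bar m$. The whole sequence therefore converges weakly, or
equivalently in $\W$.

\textbf{Step 3: convergence of the incomes.}
We now know that $\int q\,d(m^n-\bar m)\to0$. Applying \eqref{eq:onesided} to
$\|\phi\|_\infty\pm\phi$ gives
\begin{equation}\label{eq:twosided}
\sup_{\|\phi\|_*\leq1}\Big|\int_\T\phi\,q\,d(m^n-\bar m)\Big|\to0 .
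\end{equation}
By \eqref{eq:exp},
\begin{equation}\label{eq:y}
\Delta y_n+B\cdot\nabla y_n+c\,y_n(1-y_n)=q\,y_n\,(m^n-\bar m).
\end{equation}
Testing with $\psi(1-y_n)$ gives
\[
\int_\T\psi\big(|\nabla y_n|^2+c\,y_n(1-y_n)^2\big)\,dx
=\int_\T\psi\,y_n(1-y_n)\,q\,d(m^n-\bar m).
\]
By Lemma~\ref{lem:basic}, $\|y_n\|_*$ is bounded, so the right-hand side tends to
zero by \eqref{eq:twosided}. Thus $(y_n)$ is relatively compact in $H^1$, and its
only possible limit points are the constants $0$ and $1$. Inequality
\eqref{eq:psi} excludes $0$. Therefore $y_n\to1$, and $J[m^n]\to J[\bar m]$, in
$H^1$.

If $d=1$, this convergence is uniform. If $d\geq2$, then $\bar m=p$ is bounded, and
\eqref{eq:y} gives $\Delta y_n+B\cdot\nabla y_n\geq-C$. The local maximum estimate
\cite[Theorem 8.17]{GT} then gives
\[
\max(y_n-1)\leq C\big(r^{-d/2}\|y_n-1\|_{L^2}+r\big)\qquad\text{for }0<r<1 .
\]
In both cases $\limsup\lambda[m^n]\leq\max\bar w\leq\bar\lambda$, so
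$\lambda[m^n]\to\bar\lambda=\max\bar w$. By \eqref{eq:twosided} applied to
$J[m^n]/q$, the mean incomes also converge. Hence $\Ex(m^n)\to\Ex(\bar m)$.

\textbf{Step 4: $\bar m$ is an equilibrium.}
In case (a), $\bar m=p$, and the claim is contained in \eqref{eq:free}.

In case (b), let $\Lambda=\max J[\bar m]$, and suppose that $\bar m$ gives
positive mass to $\{J[\bar m]<\Lambda-3\delta\}$ for some $\delta>0$. This set is
open, so its $m^n$-mass is bounded below for large $n$. Since $\varepsilon_n\to0$
and the incomes converge uniformly, we get $t_n\leq\Lambda-2\delta$ for large $n$.
All the revising players then come from $O=\{J[\bar m]<\Lambda-\delta\}$, while
$\beta_n(O)\to0$ by \eqref{eq:BR}. Hence
$m^n(O)\leq m^{n-1}(O)-\varepsilon_n/2$ for large $n$. This contradicts
$\sum\varepsilon_n=\infty$.

\textbf{Step 5: fictitious play, and existence.}
For fictitious play the $\chi_n$ are constants and $\ell_{j,n}=(j/n)\,m^j$, so
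everybody keeps revising. If $d=1$, \eqref{eq:BR} is immediate.

Let $d\geq2$. The densities $\varepsilon_n\beta_n$ are uniformly bounded and their
mass tends to zero, so
$\|\G(\varepsilon_n\beta_n)\|_\infty\leq C\|\varepsilon_n\beta_n\|_{L^d}\to0$.
The function $f=\max J[m^{n-1}]-J[m^{n-1}]$ is non-negative, vanishes at $x_n$,
and satisfies $\Delta f+b\cdot\nabla f\leq C$ by \eqref{eq:F}. By the weak Harnack
inequality \cite[Theorem 8.18]{GT}, its mean over the ball of radius $r$ around
$x_n$ is at most $Cr$. This proves \eqref{eq:BR}.

Steps 1--4, applied to fictitious play, produce an equilibrium. It is unique and
has a bounded density by Lemma~\ref{lem:unique}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\bar w=w[m^*]$, $v=\lambda[m^*]-\bar w\geq0$ and $A=\{v=0\}$. Then
$m^*(A)=1$, and $A$ has positive length. Let $Lu=-u''-Bu'+cu$, with $B,c$ as in
\eqref{eq:exp}. Since $m^*$ is bounded, $\bar w\in W^{2,\infty}$ and $B$ is
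Lipschitz. Integration by parts therefore gives
\begin{equation}\label{eq:parts}
\Big|\int_\T\phi\,Lf\Big|\leq C\|\phi\|_{W^{2,\infty}}\|f\|_\infty .
\end{equation}

Put $z_n=\bar w-w_n$, $Z_n=nz_n$ and $\mu_n=\sum_{i\leq n}\delta_{x_i}$, so that
$Z_0=0$ and $\mu_0=0$. By \eqref{eq:exp},
\begin{equation}\label{eq:Z}
LZ_n=q\,(\mu_n-nm^*)+E_n,\qquad \|E_n\|_{L^1}\leq Cn\|z_n\|_{H^1}^2 .
\end{equation}
The point $x_{n+1}$ minimises
\[
U_n:=Z_n+nv=n\,(\lambda[m^*]-w_n).
\]
Let $d_n=\min U_n$. Fix $N$ and set
\[
\E=1+\max_{n\leq N}\|E_n\|_{L^1},\qquad D=\max_{0\leq n\leq N}d_n\geq0 .
\]
No constant below depends on $N$.

\textbf{Step 1: an interpolation inequality.}
We claim that, for $n\leq N$ and every closed non-empty $S\subset\T$,
\begin{equation}\label{eq:interp}
Z_n-D\leq\Pi_S(U_n-D)+C\E\,\omega(\dist(\cdot,S)).
\end{equation}
We use the notation \eqref{eq:arcs} and set $f_i=Z_n-D+iv$. Let $1\leq i\leq n$
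with $I_i\neq\emptyset$. Then
\[
\Pi_{S_{i-1}}f_{i-1}-\Pi_{S_i}f_{i-1}
=\gamma_i\,\frac{G_{I_i}(\cdot,x_i)}{G_{I_i}(x_i,x_i)},
\qquad \gamma_i=(f_{i-1}-\Pi_{S_i}f_{i-1})(x_i).
\]
To estimate $\gamma_i$, split
\[
f_{i-1}=(U_{i-1}-d_{i-1})+(d_{i-1}-D)+(Z_n-Z_{i-1}).
\]
The first term is non-negative and vanishes at $x_i$, so its contribution to
$\gamma_i$ is non-positive. The second is a non-positive constant, and its
contribution is non-positive because $\Pi_{S_i}1\leq1$. For the third, none of
$x_{i+1},\dots,x_n$ lies in $I_i$, so
\[
L(Z_n-Z_{i-1})\leq q\,\delta_{x_i}+|E_n|+|E_{i-1}|\qquad\text{in }I_i .
\]
By Lemma~\ref{lem:green}, $G_{I_i}(x_i,\cdot)\leq CG_{I_i}(x_i,x_i)$. Hence
$\gamma_i\leq C\E\,G_{I_i}(x_i,x_i)$. Since $f_{i-1}\leq f_i$, we obtain
\[
\Pi_{S_{i-1}}f_{i-1}\leq\Pi_{S_i}f_i+C\E\,g_{I_i}(\cdot,x_i).
\]
This also holds when $I_i=\emptyset$, because then $S_{i-1}=S_i$.

Outside $S_0$ we have $Lf_0\leq|E_n|$, so
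$f_0\leq\Pi_{S_0}f_0+C\E\dist(\cdot,S)$. Summing over $i$ and using
Lemma~\ref{lem:split} gives \eqref{eq:interp}.

Taking $S=\{x_{n+1}\}$, where $U_n-D\leq0$, we get in particular
\begin{equation}\label{eq:upper}
Z_n\leq D+C\E\qquad\text{for all }n\leq N .
\end{equation}

\textbf{Step 2: $D\leq C\E$.}
Assume $D>1$, choose $n\leq N$ with $d_n=D$, and let $Y=Z_n-D$. Then $Y\geq0$ on
$A$, and $Y\leq C\E$ everywhere by \eqref{eq:upper}. Fix a smooth convex function
$\zeta$ with $\zeta=0$ on $(-\infty,-1]$ and $\zeta'=1$ on $[0,\infty)$. By
convexity and \eqref{eq:Z},
\[
L\big(\zeta(Y)\big)\leq c\,\zeta(Y)
+\zeta'(Y)\big(q(\mu_n-nm^*)+E_n-cZ_n\big).
\]
Divide by $q$ and integrate. The terms containing $\zeta(Y)$ and $E_n$ are bounded
in absolute value by $C\E$, using \eqref{eq:parts}. Next,
$\int\zeta'(Y)\,d(\mu_n-nm^*)\leq0$, because $\zeta'\leq1$ and $\zeta'(Y)=1$ on
$A$. Finally, $Z_n\geq D-1>0$ wherever $\zeta'(Y)>0$. Hence
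\[
(D-1)\int_A\frac cq\,dx\leq C\E .
\]

For $S\subset A$ we have $U_n=Z_n$ on $S$. Also
$0\leq1-\Pi_S1\leq C\dist(\cdot,S)$ by Lemma~\ref{lem:green}. So
\eqref{eq:interp} becomes
\begin{equation}\label{eq:interpA}
Z_n\leq\Pi_SZ_n+C\E\,\omega(\dist(\cdot,S))
\qquad\text{for }S\subset A\text{ closed and non-empty}.
\end{equation}

\textbf{Step 3: $\|Z_n\|_\infty\leq C\E$ for $n\leq N$.}
The upper bound follows from \eqref{eq:upper} and Step 2. For the lower bound, let
\[
H=\sup\{u:\ u'\in BV(\T),\ Lu\leq0\text{ on }\T,\ u\leq Z_n\text{ on }A\}.
\]
This family contains large negative constants, and all its members are
non-positive. By Perron's method, $H$ belongs to the family, and $LH=0$ outside
the contact set $S=\{x\in A:H(x)=Z_n(x)\}$.

We have $H\leq Z_n$ on $A$, and $L(H-Z_n)\leq|E_n|$ outside $A$. Hence
$Z_n\geq H-C\E$. If $S$ is empty, then $H=0$ and we are done. Otherwise
$H=\Pi_SZ_n$, and \eqref{eq:interpA} gives $\|Z_n-H\|_\infty\leq C\E$. The measure
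$\mu_n-nm^*$ has zero mass, so \eqref{eq:Z} and \eqref{eq:parts} give
\[
\int_\T\frac{-LH}{q}=\int_\T\frac{L(Z_n-H)}{q}-\int_\T\frac{E_n}{q}\leq C\E .
\]
Since $-LH\geq0$, Lemma~\ref{lem:green}(3) gives $\|H\|_\infty\leq C\E$, and the
lower bound follows.

\textbf{Step 4: $\E$ is bounded independently of $N$.}
Apply \eqref{eq:interpA} with $S=\{\alpha\}$ and use Step 3. For $n\leq N$ this
gives
\[
(qZ_n)(x)-(qZ_n)(\alpha)\leq C\E\,\omega(\dist(x,\alpha))
\qquad\text{for all }x\in\T,\ \alpha\in A .
\]
Let $\rho_n=\W(m^n,m^*)$. Integrate against an optimal coupling of $m^n$ and
$m^*$. Jensen's inequality gives
\[
\int_\T qZ_n\,d(m^n-m^*)\leq C\E\,\omega(\rho_n).
\]
If $\|z_n\|_\infty\leq\frac12$, testing \eqref{eq:exp} with $z_n$ gives
\[
\frac12\int_\T(z_n')^2\,dx\leq\int_\T qz_n\,d(m^n-m^*)+C\|z_n\|_\infty^2 .
\]
Combining these two inequalities with Step 3, we find
\begin{equation}\label{eq:boot}
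n\|z_n\|_{H^1}^2\leq C\E\,\big(\omega(\rho_n)+\|z_n\|_\infty\big).
\end{equation}
By Theorem~\ref{thm:conv}, $\rho_n\to0$ and $\|z_n\|_\infty\to0$. So there is
$n_0$, independent of $N$, such that $\|E_n\|_{L^1}\leq\E/2$ for
$n_0\leq n\leq N$. For $n<n_0$, Lemma~\ref{lem:basic} gives
$\|E_n\|_{L^1}\leq Cn_0$. Thus $\E\leq2+Cn_0$.

\textbf{Step 5: conclusion.}
From now on $C_*$ may depend on $n_0$. Step 3 gives
$\|z_n\|_\infty\leq C_*/n$, which is the bound on the incomes. Next,
\[
\Ex(m^n)\leq C\Big(\|z_n\|_\infty+\int_\T v\,dm^n\Big),
\qquad
n\int_\T v\,dm^n=\int_\T\frac vq\,(LZ_n-E_n)\leq C_* ,
\]
where we used $\int v\,dm^*=0$ and \eqref{eq:parts}.

Testing \eqref{eq:exp} with $\phi/q$, for Lipschitz $\phi$, gives
$\rho_n\leq C\|z_n\|_{H^1}$. So \eqref{eq:boot} yields
$n\rho_n^2\leq C_*(\omega(\rho_n)+1/n)$. If $\rho_n\geq1/n$, this implies
$n\rho_n\leq C_*(3+\log n)$, which is the bound on $\W$.

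For optimality, note that \eqref{eq:Z} holds for any sequence of points. Suppose
that $\|Z_n\|_\infty\to0$. Then
$n\int(z_n')^2\leq\|Z_n\|_\infty|z_n''|_\TV\to0$, so $E_n\to0$ in $L^1$. Hence
\[
q\,(\delta_{x_n}-m^*)=L(Z_n-Z_{n-1})-E_n+E_{n-1}\to0
\]
in distributions. This is impossible, because $m^*$ has a density.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
Here $b=0$ and $q$ is constant. Fix $n$, and choose $j\leq n$ such that
\[
\lambda:=\lambda[m^j]=\min_{0\leq i\leq n}\lambda[m^i].
\]
Let $(\bar w,p)$ be the free-entry state of $(m^n,\lambda)$, and let
$u=\lambda-\bar w\geq0$. By \eqref{eq:dom} with $m=m^n$, the set $S=\{u=0\}$ is
not empty. We use the notation \eqref{eq:arcs}.

\textbf{Step 1: $u\leq C\varepsilon$ on $S_0$.}
Let $I_i\neq\emptyset$ and $\tilde w=w_{i-1}-(\lambda[m^{i-1}]-\lambda)$. In $I_i$
we have $p=0$ and $m^n\leq m^{i-1}+\varepsilon\delta_{x_i}$. By \eqref{eq:shift},
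\[
\F(\bar w)-\F(\tilde w)\leq q\,\varepsilon\,\delta_{x_i}\qquad\text{in }I_i .
\]
Moreover $\tilde w-\bar w\leq u$, with equality at $x_i$. Applying
Lemma~\ref{lem:green} to the operator in \eqref{eq:lin}, we get
\[
u(x_i)\leq\max_{\partial I_i}u+C\varepsilon\,g_{I_i}(x_i,x_i).
\]
An endpoint of $I_i$ that is not in $S$ equals $x_l$ for some $l>i$. If $l$ is the
largest such index, then $I_l\supset I_i$. Downward induction on $i$ and
Lemma~\ref{lem:split} give
\[
u(x_i)\leq C\varepsilon\sum_{l\geq i:\ I_l\supset I_i}g_{I_l}(x_l,x_l)
\leq C\varepsilon .
\]
Every point of $S_0\setminus S$ is of the form $x_i$ with $I_i\neq\emptyset$, so
the claim follows.

\textbf{Step 2: there is little room for entry.}
Let $\nu=m^n+p-m^j$. Outside $S_0$ we have $\nu\leq0$. On $S_0$ we have
$w_j-C\varepsilon\leq\lambda-C\varepsilon\leq\bar w$. By \eqref{eq:shift} and
Lemma~\ref{lem:basic}(1), $z:=\bar w-w_j\geq-C\varepsilon$ everywhere.

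Multiply \eqref{eq:exp} by $e^{-2u}$ and integrate; this is Picone's identity.
Since $b=0$, we have $B=-2u'$, so $e^{-2u}(z''+Bz')=(e^{-2u}z')'$ integrates to
zero. Therefore
\[
q\int_\T e^{-2u}\,d\nu
=-\int_\T e^{-2u}\big((z')^2+c\,(1-e^{-z})\big)\,dx\leq C\varepsilon .
\]
The positive part $\nu_+$ has mass at most $C$ and is carried by $S_0$. By Step 1,
\[
\int_\T e^{-2u}\,d\nu\geq(1-C\varepsilon)\,\nu_+(\T)-\nu_-(\T)
\geq\int_\T p\,dx-C\varepsilon .
\]
Hence $\int p\leq C\varepsilon$. By \eqref{eq:lin} and Lemma~\ref{lem:green}(3),
$\|w_n-\bar w\|_\infty\leq C\varepsilon$. Together with Step 1 and
$\bar w\leq\lambda$, this gives $w_n(x_i)\geq\lambda[m^n]-C\varepsilon$ for all
$i\leq n$. The first assertion follows; call its constant $C_1$.

\textbf{Step 3: termination.}
Consider step $n$ of Algorithm~\ref{alg:BR}, and let
$T_n=\max J[m^{n-1}]-C_1\varepsilon$. If $t_n<T_n$, the first assertion shows that
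none of the revising players has moved before. Then
$\ell_{0,n}(\T)=\ell_{0,n-1}(\T)-\varepsilon$. This can happen at most
$\lfloor1/\varepsilon\rfloor$ times.

So, unless the algorithm has already stopped, $t_n\geq T_n$ for some
$n\leq\lfloor1/\varepsilon\rfloor+1$. At that step all the players earning less
than $T_n$ revise, so $\supp m^n\subset\{J[m^{n-1}]\geq T_n\}$. By \eqref{eq:lin}
and Lemma~\ref{lem:green}(3),
$\|J[m^n]-J[m^{n-1}]\|_\infty\leq C\varepsilon$. Thus $m^n$ is a
$C\varepsilon$-Nash equilibrium.
\end{proof}

\subsection{Remarks and extensions}

\begin{enumerate}
\item \textbf{Approximate responses.}
As stated in Step 1 of its proof, Theorem~\ref{thm:conv} accepts responses that
are optimal only on average, as in \eqref{eq:BR}, when the revision rates are
constant in space. For space-dependent rates, including case (b), it is proved
under the stronger condition \eqref{eq:BRunif}. That condition can always be met:
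use exact best responses if $d=1$, and if $d\geq2$ restrict $\beta_n$ to the set
where the regret is at most the square root of its mean, and renormalise. By
Markov's inequality this changes $\beta_n$ by a factor $1+o(1)$ on the retained
set, so the second condition in \eqref{eq:BR} is preserved.
Theorems~\ref{thm:rate} and~\ref{thm:sweep}, and the statement on fictitious play,
do not involve \eqref{eq:BRunif}.

\item \textbf{The number of steps in Theorem~\ref{thm:sweep} is sharp.}
In dimension one, Lemmas~\ref{lem:basic} and~\ref{lem:unique} show that
$\tau$-Nash equilibria converge to $m^*$ as $\tau\to0$, with uniformly converging
incomes. Their supports therefore approach $\argmax J[m^*]$. If $\supp m^0$ is
disjoint from that set and $\tau$ is small, everybody has to move, which takes at
least $1/\varepsilon$ steps.

\item \textbf{The role of the logistic law.}
The general convergence proof rests on the comparison principle and on
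\eqref{eq:shift}. Both express that the growth rate per capita decreases with the
density. They are not available under an Allee effect, and we make no claim in
that case.
\end{enumerate}

\section{Conclusions and future perspectives}\label{sec:concl}

Under the survival assumption (H), best responses find the equilibrium of logistic
harvesting games even when there is no potential, no monotonicity and no
minimisation principle for the highest income. The comparison with free-entry
states replaces all three.

Several questions remain open. We have no rate in dimension $d\geq2$, and there the
rule that moves the poorest first is covered only when everybody keeps revising.
We do not know how many steps Algorithm~\ref{alg:BR} needs with currents or
heterogeneous prices. Finally, the resource is at steady state throughout this
article; it would be natural to let it evolve on the same time scale as the
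players.

\end{document}
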